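\documentclass{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{On the Feasibility Transition of Expected Shortfall for Arbitrary
Symmetric Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The empirical expected shortfall of a portfolio may have no minimum if there
are too few observations. Ciliberti, Kondor and M\'ezard used replicas to
locate the resulting phase transition for Gaussian returns. We prove that the
transition is sharp for every symmetric distribution of the return vector,
with arbitrary dependence between the assets and no moment assumption. The
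position of the critical line depends on the distribution, and we confine it
between two explicit curves. At the $97.5\%$ confidence level, the transition
occurs at a ratio of assets to observations between $0.475$ and $0.5$ for
every symmetric distribution with a density.
\end{abstract}

\maketitle

\section{Introduction}

Expected shortfall (ES) at confidence level $\beta$ is the mean loss over the
worst fraction $1-\beta$ of the outcomes. It is a coherent risk measure, it
can be minimized by linear programming~\cite{RU}, and banking regulation uses
it with $\beta=0.975$. In practice it is estimated from $T$ observations of
$N$ assets, and Kondor, Pafka and Nagy~\cite{KPN} noticed that the estimate can
be unbounded below as a function of the portfolio. Ciliberti, Kondor and
M\'ezard~\cite{CKM} studied this effect for independent Gaussian returns, with
$N\to\infty$ and $N/T\to r$. Assuming self-averaging and replica symmetry,
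they found a line in the $(r,\beta)$ plane across which the probability of a
finite optimum drops from one to zero.

The Gaussian case is now well understood. The replica analysis has been
extended to the estimation error~\cite{CKP}. Conic integral geometry gives a
rigorous route to thresholds of this kind~\cite{ALMT} and to their critical
windows~\cite{GNP}, and universality theorems carry such thresholds over to
independent entries with bounded moments~\cite{OT}. All these arguments pass
through a Gaussian model. They do not cover infinite variance, rare jumps or
general nonlinear dependence between assets. For heavy tails, recent work on
related convex problems again assumes replica symmetry~\cite{TTK}. The only
distribution-free threshold we know of concerns the endpoint $\beta=1$, the
maximal loss. There Wendel's formula~\cite{Wendel,KT} gives a sharp transition
at $r=1/2$ for all symmetric returns in general position~\cite{KPN,PKE}. It
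comes from an exact count which has no distribution-free analogue for
$\beta<1$.

In this paper we treat all confidence levels and all symmetric distributions.
We prove two things. ($i$) The transition is always sharp, with a bound on its
width that depends neither on the distribution nor on $N$
(Theorem~\ref{thm:sharp}). Thus the phase diagram always consists of two phases
separated by a monotone line (Corollary~\ref{cor:line}). ($ii$) For
distributions with a density, this line lies in the region
\begin{equation}
 \max\Big\{\beta-\frac12,\ \frac{1-\sqrt{1-\beta^2}}{2}\Big\}
 \ \le\ r\ \le\ \min\Big\{\beta,\ \frac12\Big\}
 \label{eq:region}
\end{equation}
(Theorem~\ref{thm:where} and Corollary~\ref{cor:where}). No single formula can
replace these bounds. Besides the Gaussian line, the line $r=\beta/2$ occurs,
and so do lines with $r$ of order $\beta^2$ at small $\beta$.

Section~\ref{sec:opt} reduces feasibility to the study of one random variable.
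Section~\ref{sec:sym} proves sharpness. Section~\ref{sec:pd} constructs and
locates the phase boundary and gives examples, and Section~\ref{sec:concl}
lists what remains open. Three calculations are left to the appendices.

\section{The optimization problem\label{sec:opt}}

Let $x_1,\dots,x_T\in\R^N$ be the observed returns, let $0<\beta<1$, and write
$[a]^+=\max(a,0)$. The empirical ES of a portfolio $w$ is~\cite{RU}
\begin{equation}
 \min_v\Big\{v+\frac{1}{(1-\beta)T}\sum_\tau[-v-w\cdot x_\tau]^+\Big\}
 =\max_q\ \frac{-1}{(1-\beta)T}\sum_\tau q_\tau\,w\cdot x_\tau\ ,
 \label{eq:es}
\end{equation}
where $q$ ranges over the points of $[0,1]^T$ with
$\sum_\tau q_\tau=(1-\beta)T$. As in Ref.~\cite{CKM}, the problem is
\emph{feasible} if (\ref{eq:es}) is bounded below on the budget hyperplane
$\sum_iw_i=N$. We denote the probability of this event by $p(T,\beta)$.

Put $d=N-1$, and let $z_\tau$ be the projection of $x_\tau$ on
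$(1,\dots,1)^\perp\cong\R^d$. By linear programming duality, the problem is
feasible if and only if one of the linear functions on the right of
(\ref{eq:es}) is constant on the budget hyperplane. This means that
$\sum_\tau q_\tau z_\tau=0$ for some admissible $q$. Define
\begin{equation}
 H_T=\max\Big\{\sum_\tau q_\tau:\ q\in[0,1]^T,\ \sum_\tau q_\tau z_\tau=0\Big\}
 =\min_{w\in\R^d}\sum_{\tau=1}^T[1-w\cdot z_\tau]^+\ ,
 \qquad B_T=1-\frac{H_T}{T}\ ,
 \label{eq:H}
\end{equation}
where the second equality is again duality. Since $q$ can be scaled down,
\begin{equation}
 \text{the problem is feasible}\iff H_T\ge(1-\beta)T\iff \beta\ge B_T\ .
 \label{eq:crit}
\end{equation}
So $B_T\in[0,1]$ is the critical confidence level of the sample. This reduction
is standard: $H_T/T$ is the zonoid depth of the origin~\cite{KoshMos}, and
also a minimal hinge loss~\cite{NMU}.

Our assumptions concern only the $z_\tau$, so a component common to all assets
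can be arbitrary. A law is \emph{symmetric} if it is invariant under
$z\mapsto-z$. A sample is \emph{sign-symmetric} if its joint law is unchanged
when any one $z_\tau$ is replaced by $-z_\tau$. It is in \emph{general
position} if, almost surely, any $d$ or fewer of the $z_\tau$ are linearly
independent. An i.i.d.\ sample from a symmetric density has both properties.

By (\ref{eq:H}), adding an observation cannot decrease $H_T$. Moreover
$(T-1)H_T$ is at least the sum of the $T$ minima obtained by leaving out one
observation. For i.i.d.\ data it follows that $\E B_T$ is nonincreasing in $T$.

\section{The symmetrization approach\label{sec:sym}}

Throughout, $C$ denotes an absolute constant which may change from line to
line. The purpose of this section is the following result.

\begin{theorem}\label{thm:sharp}
Let $z_1,z_2,\dots$ be i.i.d.\ with any symmetric law on $\R^d$. Let
$2\le T<T'$, $\eta=T'/T-1$ and $0<\beta<1-2\eta$. Then
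\begin{equation}
 p(T,\beta)\,\big[1-p(T',\beta+2\eta)\big]\le\frac{C}{\eta\sqrt{\log T}}\ .
 \label{eq:sharp}
\end{equation}
\end{theorem}

Hence the probability of feasibility rises from $\delta$ to $1-\delta$ as soon
as $\eta\ge C\delta^{-2}(\log T)^{-1/2}$.

The difficulty is that the terms of (\ref{eq:H}) are unbounded, so a single
observation can change $H_T$ by an amount of order $T$. Sharp threshold
theorems for perceptrons and similar problems~\cite{Xu,Alt} use the specific
law of the disorder, about which we know nothing here. Instead, we replace the
terms of the few influential observations by \emph{even} functions of $w$,
which hardly changes the law of the minimum. The symmetry $w\mapsto-w$ then
shows that no single observation matters much. The replacement rests on an
elementary identity.

\begin{lemma}\label{lem:ex}
Let $G:\R^d\to[0,\infty)$ be convex and let $u$ be a linear form. Let
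$m_0,m_+,m_-,m_1$ be the infima of
\begin{equation}
 G_0=G\ ,\qquad G_+=G+[-u]^+\ ,\qquad G_-=G+[u]^+\ ,\qquad G_1=G+|u|\ .
 \label{eq:four}
\end{equation}
Then $\min(m_+,m_-)=m_0$ and $\max(m_+,m_-)=m_1$.
\end{lemma}

\begin{proof}
The first claim holds because $\min(G_+,G_-)=G_0$. Clearly $m_\pm\le m_1$. Let
$m>\max(m_+,m_-)$ and choose $w_\pm$ with $G_\pm(w_\pm)<m$. If $u(w_+)\le0$ or
$u(w_-)\ge0$, then $G_1<m$ at that point. Otherwise $u$ vanishes at a point of
the segment joining $w_+$ to $w_-$, and there $G_1=G<m$ by convexity.
\end{proof}

This is a form of Lawrence's observation that the orthants meeting a convex set
are ``lopsided''~\cite{Law}. The same mechanism relates random orientations of
a graph to random subgraphs~\cite{McD,KozMor}.

\subsection{Diluted systems}

Fix an integer $n$ larger than a suitable absolute constant, and put
$M=\lceil\log n\rceil$. A \emph{system} consists of at most $n$ fixed linear
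forms $u_i$ on $\R^d$ and a fixed convex \emph{background}
$G:\R^d\to[0,\infty)$. Let $\xi_i=(U_i,\eps_i)$ be independent and uniform on
$[0,1]\times\{\pm1\}$. Given densities $\theta_i\in[0,1]$, put
$\omega_i=\eps_i$ if $U_i\le\theta_i$, and $\omega_i=0$ otherwise. For a set
$J$ of indices define
\begin{equation}
 H^J=\inf_w\Big\{G(w)+\sum_{i\notin J,\ \omega_i\ne0}[1-\omega_iu_i(w)]^+
 +\sum_{i\in J,\ \omega_i=1}|u_i(w)|\Big\}\ .
 \label{eq:HJ}
\end{equation}

\begin{lemma}\label{lem:sym}
$H^J$ has the same law as a random variable lying between $H^\emptyset-|J|$
and $H^\emptyset$.
\end{lemma}

\begin{proof}
In $H^\emptyset$, replace $[1-\omega_ju_j]^+$ by $[-\omega_ju_j]^+$ for all
$j\in J$. This lowers the infimum by an amount in $[0,|J|]$. Take $j\in J$,
condition on all other variables, and apply Lemma~\ref{lem:ex} to the sum of
the other terms. The infimum equals $m_0,m_+,m_-$ with probabilities
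$1-\theta_j,\theta_j/2,\theta_j/2$. So it equals $m_1$ with probability
$\theta_j/2$ and $m_0$ otherwise. The $j$-th term of (\ref{eq:HJ}) produces
the same law. Make this replacement for one $j$ after another.
\end{proof}

A \emph{ramp} is a nondecreasing function $\phi:\R\to[0,1]$ with Lipschitz
constant at most $n^{-3/4}$. Given a ramp, let $\Psi^J=\E\phi(H^J)$ and
$\Psi=\Psi^\emptyset$. These are affine and nondecreasing in each $\theta_i$.
We evaluate them and their derivatives at
$\theta_1=\theta_2=\dots=\theta\in[1/4,3/4]$, and write
\[
 I^J_i=\partial\Psi^J/\partial\theta_i\ge0\ ,\qquad I_i=I_i^\emptyset\ ,
 \qquad \Psi'(\theta)=\sum_iI_i\ .
\]
Removing the $i$-th term from (\ref{eq:HJ}) lowers $\Psi^J$ by exactly
$\theta I^J_i$.

Suppose that $\Theta$ is affine in each $\theta_i$ and $|\Theta|\le\delta$ on
the unit cube. Then $\|\nabla\Theta\|_2\le3\delta$ at the points considered.
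Indeed, if the $b_i$ are independent Bernoulli$(\theta)$ variables, the numbers
$\sqrt{\theta(1-\theta)}\,\partial_i\Theta$ are the coefficients of $\Theta(b)$
on the standardized $b_i$, and Bessel's inequality applies.

Call $i$ \emph{influential} if $I_i>n^{-1/10}$. Taking $\Theta=\Psi$ shows that
at most $9n^{1/5}$ indices are influential. If $|J|\le n^{1/4}$, then
$|\Psi^J-\Psi|\le n^{-1/2}$ on the whole cube by Lemma~\ref{lem:sym}. Taking
$\Theta=\Psi^J-\Psi$ gives
\begin{equation}
 I^J_i\le I_i+3n^{-1/2}\ ,\qquad\sum_iI^J_i\le\Psi'(\theta)+3\ .
 \label{eq:IJ}
\end{equation}
With these bounds, the argument of Kahn, Kalai and Linial~\cite{KKL} and
Friedgut~\cite{Fri} gives the next lemma. Its proof is in
Appendix~\ref{app:junta}.

\begin{lemma}\label{lem:junta}
If $|J|\le n^{1/4}$ and $J$ contains all indices that are influential at
$\theta$, then $F=\phi(H^J)$ satisfies
\[
 \E\big(F-\E[F|\xi_J]\big)^2\le C\,\frac{1+\Psi'(\theta)}{\log n}\ .
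\]
\end{lemma}

\subsection{The effect of one constraint}

Fix a level $k\in\R$. For $m=1,\dots,M$, let $\phi_m$ be the ramp that rises
linearly from $0$ to $1$ on $[k+(m-1)n^{3/4},\,k+mn^{3/4}]$. From now on
$\phi=M^{-1}\sum_m\phi_m$. The next lemma is the central step. Its bound does
not depend on the size of the form $u$.

\begin{lemma}\label{lem:gap}
Let $G$ be even, let $u$ be any linear form, and let the subscripts $0,+,-,1$
refer to the backgrounds (\ref{eq:four}). Then
\[
 \Psi_1(\theta)-\Psi_0(\theta)\le
 C\,\frac{1+\Psi_0'(\theta)+\Psi_1'(\theta)}{\log n}\ .
\]
\end{lemma}

\begin{proof}
Let $J$ consist of the indices that are influential at $\theta$ for the
background $G_+$ and at least one of the ramps $\phi_m$. Then
$|J|\le9Mn^{1/5}\le n^{1/4}$. By Lemma~\ref{lem:ex},
\[
 D_m:=\phi_m(H_1^J)-\phi_m(H_0^J)=\big|\phi_m(H_+^J)-\phi_m(H_-^J)\big|\ .
\]
The function $G$ and the terms indexed by $J$ are even. Hence reversing $w$ and
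all $\eps_i$ with $i\notin J$ exchanges $H^J_+$ and $H^J_-$. These two
variables therefore have the same conditional law given $\xi_J$, so
$\phi_m(H_+^J)$ and $\phi_m(H_-^J)$ have the same conditional mean and
variance. Applying Lemma~\ref{lem:junta} to each $\phi_m$ and averaging, we get
\[
 \frac1M\sum_m\E D_m^2\le C\,\frac{1+\Psi_+'(\theta)}{\log n}\ .
\]
Each $D_m$ lies in $[0,1]$, and all but at most two of them equal $0$ or $1$.
Thus $\sum_mD_m\le\sum_mD_m^2+1/2$, and
\[
 \Psi_1-\Psi_0\le 2n^{-1/2}+\frac1M\sum_m\E D_m
 \le C\,\frac{1+\Psi_+'}{\log n}\ .
\]
Finally, Lemma~\ref{lem:ex} gives $\Psi_++\Psi_-=\Psi_0+\Psi_1$ at all
densities, so $\Psi_+'\le\Psi_0'+\Psi_1'$.
\end{proof}

\subsection{Self-averaging}

Now take $G=0$, and write $H^J(\theta)$ to show the density. The variables
$\xi_i$ couple all densities, and $H^J(\theta)$ is nondecreasing in $\theta$.

\begin{proposition}\label{prop:q}
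For any $n$ linear forms, any $k$, and $1/4\le\theta<\theta'\le3/4$,
\[
 \Prob\big(H^\emptyset(\theta)\ge k+n^{4/5}\big)\;
 \Prob\big(H^\emptyset(\theta')\le k\big)\le
 \frac{C}{(\theta'-\theta)^2\log n}\ .
\]
\end{proposition}

\begin{proof}
Divide $[1/4,3/4]$ into $M$ equal intervals. By the mean value theorem there
are points $s_1,\dots,s_M$, one in each interval, with
$\sum_l\Psi'(s_l)\le2M$. Let $J$ consist of the indices that are influential at
some $s_l$. Again $|J|\le n^{1/4}$. Put
\[
 F_s=\phi(H^J(s))\ ,\qquad A=\int_{1/4}^{3/4}F_s\,ds\ ,\qquad
 Y=\E[A|\xi_J]\ .
\]
We show that $\Var A\le C/\log n$. Since $F_s$ is monotone in $s$, $A$ differs
from $(2M)^{-1}\sum_lF_{s_l}$ by at most $1/(2M)$. Lemma~\ref{lem:junta}
therefore gives
\begin{equation}
 \E(A-Y)^2\le\frac{C}{M^2}+\frac CM\sum_l\frac{1+\Psi'(s_l)}{\log n}
 \le\frac{C}{\log n}\ .
 \label{eq:var1}
\end{equation}

For $j\in J$, define $Y_{j,0}$ and $Y_{j,1}$ like $Y$, with the $j$-th term of
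(\ref{eq:HJ}) replaced at all densities by $0$ and by $|u_j|$ respectively.
They do not depend on $\xi_j$, and $Y_{j,0}\le Y\le Y_{j,1}$. Fix
$\xi_{J\setminus\{j\}}$. The terms indexed by $J\setminus\{j\}$ then form an
even background $G^{(s)}$, which is piecewise constant and nondecreasing in
$s$. On each interval where it is constant, apply Lemma~\ref{lem:gap} to the
system with this background and the forms $u_i$, $i\notin J$, taking $u=u_j$.
The resulting functions $\Psi_0,\Psi_1$ take values in $[0,1]$ and can only
jump upward when $G^{(s)}$ changes. So each of $\Psi_0',\Psi_1'$ has total
integral at most $1$, and
\[
 Y_{j,1}-Y_{j,0}=\int_{1/4}^{3/4}(\Psi_1-\Psi_0)\,ds\le\frac{C}{\log n}\ .
\]
The Efron--Stein inequality~\cite{BLM} now gives
\begin{equation}
 \Var Y\le\sum_{j\in J}\E(Y-Y_{j,0})^2
 \le\frac{C}{\log n}\sum_{j\in J}\E(Y-Y_{j,0})
 =\frac{C}{\log n}\int_{1/4}^{3/4}\sum_{j\in J}sI^J_j(s)\,ds
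 \le\frac{C}{\log n}\ ,
 \label{eq:var2}
\end{equation}
because $\sum_jI_j^J\le(\Psi^J)'$. Adding (\ref{eq:var1}) and (\ref{eq:var2})
proves the bound on $\Var A$.

If $F_\theta=1$ then $A\ge3/4-\theta$, and if $F_{\theta'}=0$ then
$A\le3/4-\theta'$. Comparing two independent copies of $A$, we obtain
\[
 (\theta'-\theta)^2\,\Prob(F_\theta=1)\,\Prob(F_{\theta'}=0)\le\Var A\ .
\]
Since $Mn^{3/4}+n^{1/4}\le n^{4/5}$, Lemma~\ref{lem:sym} shows that these two
probabilities are at least those in the statement.
\end{proof}

In Proposition~\ref{prop:q} the data are frozen up to sign, and the threshold
could still depend on them. We remove this dependence by drawing two
independent samples from one pool.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We may assume that $\eta\sqrt{\log T}$ exceeds a large absolute constant. As
$\eta<1/2$, this makes $T$ large. Put $n=4T$, $u_i(w)=w\cdot z_i$, and
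\[
 k=(1-\beta)T-n^{4/5}\ ,\qquad\theta=\frac{1+\eta/3}{4}\ ,\qquad
 \theta'=\frac{1+2\eta/3}{4}\ .
\]
Take the $\xi_i$ independent of the data. The sets
$S=\{i\le n:U_i\le\theta\}$ and $S'=\{i\le n:U_i>1-\theta'\}$ are disjoint. Let
$H_S$ and $H_{S'}$ be the minima (\ref{eq:H}) for the vectors $\eps_iz_i$
indexed by these sets, and let
$\mathcal E=\{H_S\ge(1-\beta)T,\ H_{S'}\le k\}$.

Given $z_1,\dots,z_n$, the variables $H_S$ and $H_{S'}$ have the laws of
$H^\emptyset(\theta)$ and $H^\emptyset(\theta')$. The probability of an
intersection is at most the geometric mean of the two probabilities. So
Proposition~\ref{prop:q} gives $\Prob(\mathcal E)\le C/(\eta\sqrt{\log T})$.

Given the $U_i$ instead, $H_S$ and $H_{S'}$ are independent, and by symmetry
they have the laws of $H_{|S|}$ and $H_{|S'|}$. By Chebyshev's inequality,
$|S|\ge T$ and $|S'|\le T'$ with probability at least
$1-18/(\eta^2T)\ge1/2$. Hence
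\[
 \Prob(\mathcal E)\ge\tfrac12\,p(T,\beta)\,\Prob(H_{T'}\le k)\ .
\]
Finally $(1-\beta-2\eta)T'\le(1-\beta)T-\eta T\le k$. By (\ref{eq:crit}), the
last factor is at least $1-p(T',\beta+2\eta)$.
\end{proof}

\section{The phase diagram\label{sec:pd}}

For each $N$, choose any symmetric law $\mu_N$ on $\R^{N-1}$ and sample from it
independently. The functions $r\mapsto\E B_{\lceil N/r\rceil}$ are
nondecreasing on $(0,\infty)$. By Helly's selection theorem, every subsequence
has a further subsequence along which they converge pointwise. The graph of the
limit $\beta^*(r)$, with its jumps filled in, is the phase boundary.

\begin{corollary}\label{cor:line}
Along such a subsequence, let $N/T\to r\in(0,\infty)$. Then
\[
 p(T,\beta)\to1\quad\text{if }\beta>\beta^*(r+)\ ,\qquad
 p(T,\beta)\to0\quad\text{if }\beta<\beta^*(r-)\ .
\]
In particular, for all but countably many $\beta$ there is a critical ratio
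$r^*(\beta)\in[0,\infty]$ such that $p\to1$ for $r<r^*(\beta)$ and $p\to0$ for
$r>r^*(\beta)$.
\end{corollary}

\begin{proof}
In the first case, choose $\eta>0$ with $\beta^*((1+2\eta)r)<\beta-4\eta$, and
let $T_0=\lfloor T/(1+\eta)\rfloor$. Eventually $\E B_{T_0}\le\beta-4\eta$, so
$p(T_0,\beta-3\eta)\ge\eta$ by Markov's inequality. Theorem~\ref{thm:sharp} for
the pair $(T_0,T)$, with the monotonicity of $p$ in $\beta$, gives
$p(T,\beta)\to1$.

In the second case, choose $\eta$ with $\beta^*(r/(1+2\eta))>\beta+4\eta$, and
let $T_1=\lceil(1+\eta)T\rceil$. Eventually $\E B_{T_1}\ge\beta+4\eta$. As
$B_{T_1}\le1$, we get $1-p(T_1,\beta+3\eta)\ge\eta$. Apply the theorem to
$(T,T_1)$.

The last assertion holds whenever $\beta^*$ is not identically $\beta$ on an
interval. This excludes at most countably many values.
\end{proof}

We next locate the boundary. The following bounds hold at finite $N$ and $T$
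and need neither independence nor stationarity in time. They apply, for
instance, to GARCH-type models $x_\tau=\Sigma_\tau^{1/2}\zeta_\tau$, where the
$\zeta_\tau$ are independent and symmetric and $\Sigma_\tau$ is a function of
the earlier matrices $x_\sigma x_\sigma^{\top}$.

\begin{theorem}\label{thm:where}
Let the sample be sign-symmetric, and put $\rho=d/T$.
\begin{itemize}
\item[(a)] $1-p(T,\beta)\le\Prob\big(\Bin(T,\frac12)<d+(1-\beta)T\big)$. In
particular, $1-p(T,\beta)\le e^{-2\eta^2T}$ if
$\rho\le\beta-\frac12-\eta$ with $\eta>0$.
\item[(b)] If $\rho\le1/2$, then $\E B_T\le2\sqrt{\rho(1-\rho)}$.
\item[(c)] If the $z_\tau$ span $\R^d$ almost surely, then $\E B_T\ge\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
We may fix the $z_\tau$ and replace them by $\eps_\tau z_\tau$, with
independent uniform signs. Write $H(\eps)$ for the resulting value of $H_T$.

(a) Let $\mathcal A=\{\eps:H(\eps)<(1-\beta)T\}$. Suppose that $\mathcal A$
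shatters a set $S$, that is, every sign pattern on $S$ extends to an element of
$\mathcal A$. Take a vertex $y$ of the nonempty polytope
$\{y\in[-1,1]^S:\sum_{\tau\in S}y_\tau z_\tau=0\}$. At least $|S|-d$ of its
coordinates are $\pm1$. Choose $\eps\in\mathcal A$ with $\eps_\tau y_\tau\ge0$
on $S$. The vector $q_\tau=|y_\tau|$, extended by zero, shows that
$H(\eps)\ge|S|-d$. Hence $|S|<d+(1-\beta)T$. By the Sauer--Shelah
lemma~\cite{SS}, a subset of $\{\pm1\}^T$ that shatters no set of size greater
than $D$ has at most $\sum_{j\le D}\binom Tj$ elements. This is the first
bound, and Hoeffding's inequality gives the second.

(b) This is proved in Appendix~\ref{app:cavity}.

(c) We use $[1-s]^+\le(1-s/2)^2$, as in Cantelli's inequality. Let $P$ be the
orthogonal projection of $\R^T$ on the $d$-dimensional space of vectors
$(w\cdot z_\tau)_\tau$. Choosing $(w\cdot z_\tau)_\tau=2P\eps$ in (\ref{eq:H})
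gives $H(\eps)\le|\eps-P\eps|^2$, whose mean is $T-d$.
\end{proof}

We combine this with Wendel's formula~\cite{Wendel,KT}. For a sign-symmetric
sample in general position, it reads
\begin{equation}
 \Prob(H_T>0)=\Prob\big(0\in\mathrm{conv}\{z_1,\dots,z_T\}\big)
 =\Prob\big(\Bin(T-1,\tfrac12)\ge d\big)\ .
 \label{eq:wendel}
\end{equation}

\begin{corollary}\label{cor:where}
Let the $\mu_N$ be any symmetric laws, and let $N/T\to r\in(0,\infty)$. If $r$
is below the lower bound in (\ref{eq:region}), then $p(T,\beta)\to1$. If $r$ is
above the upper bound and the $\mu_N$ have densities, then $p(T,\beta)\to0$.
\end{corollary}

\begin{proof}
By (a) and (b), every limit $\beta^*$ satisfies
$\beta^*(r)\le\min\{\frac12+r,\,2\sqrt{r(1-r)}\}$ for $r\le1/2$. With
densities, (c) gives $\beta^*(r)\ge r$ for $r\le1/2$, and (\ref{eq:wendel})
gives $\beta^*(r)=1$ for $r>1/2$. By Corollary~\ref{cor:line}, every
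subsequence has a further subsequence along which $p$ has the stated limit.
\end{proof}

The bounds are effective at practical sizes. Take $N=500$ and $\beta=0.975$.
For every sign-symmetric sample in general position, (\ref{eq:wendel}) gives
$p<0.005$ at $T=900$, and (a) gives $p>0.9997$ at $T=1200$.

The following examples show how the boundary moves inside (\ref{eq:region}),
and why Theorem~\ref{thm:sharp} has the form it has.

\emph{Gaussian returns.} Here $r^*(\beta)$ is the line of Ref.~\cite{CKM}. This
is a routine consequence of Ref.~\cite{ALMT}, recorded in
Appendix~\ref{app:gauss}.

\emph{Strongly fluctuating volatility.} Let $z=e^{\Lambda V}g$, where $V$ is
uniform on $[0,1]$ and $g$ is an independent standard Gaussian vector. Order
the observations by decreasing $V$. Let $\nu$ be the largest $j\le T$ for which
some $w_0$ satisfies $w_0\cdot g_\tau\ge1$ for all $\tau\le j$. Let
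$\Lambda\to\infty$ at fixed $N,T$. The choice $w=e^{-\Lambda V_\nu}w_0$ gives
$H_T\le T-\nu+o(1)$. If $\nu<T$, the origin is almost surely interior to the
convex hull of $g_1,\dots,g_{\nu+1}$. For large $\Lambda$ the first $\nu+1$
observations then cancel the sum of all the others with weights in $[0,1]$, so
$H_T\ge T-\nu-1$. Choose $\Lambda=\Lambda_N$ so large that $|TB_T-\nu|\le1$
with probability at least $1-1/N$, for each $T\le N^2$. By (\ref{eq:wendel}),
$\nu/T\to\min(2r,1)$ in probability. Therefore
\[
 r^*(\beta)=\beta/2\ .
\]
At $\beta=0.7$ this is $0.35$, against the Gaussian value $0.463$~\cite{CKM}.
The example also shows that the bounds $r\le\beta$ and $\frac12-r\le1-\beta$ in
(\ref{eq:region}) cannot be improved by more than a factor of two.

\emph{Isolated jumps.} Let $z$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, where
the $e_i$ form a basis. If $\pm e_i$ is observed $n_i^\pm$ times, then
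$TB_T=\sum_i|n_i^+-n_i^-|$. So $\E B_T\to r\,\E|K-K'|$, where $K,K'$ are
independent Poisson variables of mean $1/(2r)$. As $r\to0$ this is asymptotic
to $\sqrt{2r/\pi}$. Now add independent Gaussian noise to $z$, so that the law
has a density. By (\ref{eq:H}), $B_T$ is lower semicontinuous in the data. By
Fatou's lemma, weak enough noise lowers $\E B_T$ by at most $1/N$ for each
$T\le N^2$. Corollary~\ref{cor:line} then shows that $p\to0$ already for
$r\ge(\pi/2+o(1))\beta^2$, where $o(1)$ refers to $\beta\to0$. The lower bound
in (\ref{eq:region}) is asymptotic to $\beta^2/4$, so its order is optimal.

\emph{Symmetry cannot be weakened to zero mean.} Let $z=(1-N)e_1$ with
probability $1/N$, and $z=e_1$ otherwise. The number of observations of the
first kind tends to a Poisson variable $K$ of mean $1/r$, and $H_T/T$ tends in
law to $\min(1,rK)$. So $p$ stays away from both $0$ and $1$ at every point
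$(r,\beta)$, and there is no transition.

\emph{The shift of $\beta$ in (\ref{eq:sharp}) is needed.} Let $z=0$ with
probability $1-\beta$, and let $z$ be standard Gaussian otherwise. If
$r>\beta/2$, then by (\ref{eq:wendel}) $H_T$ equals the number of zero
observations with probability tending to one. Thus $p(T,\beta)\to1/2$ for all
such $r$: the phase boundary contains a piece on which $\beta$ is constant.

\section{Conclusions\label{sec:concl}}

The feasibility transition of expected shortfall does not depend on Gaussian
behavior. For i.i.d.\ observations, convexity and symmetry alone make it sharp.
Its position does depend on the distribution, strongly so at moderate
confidence levels. At the levels used in practice little freedom is left: for
any symmetric density, the transition occurs within $1-\beta$ of $N/T=1/2$.

Three questions remain open. Our bound on the width of the transition is of
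order $(\log T)^{-1/2}$, and we do not know whether the exponent $1/2$ reported
for Gaussian data in Ref.~\cite{CKM} holds for all symmetric laws. The lowest
possible boundary is determined here only up to constant factors. Finally, we
have not shown that the subsequence in Corollary~\ref{cor:line} is unnecessary
for specific heavy-tailed models, such as independent stable returns, nor have
we computed their boundary.

\appendix

\section{The influential observations\label{app:junta}}

We prove Lemma~\ref{lem:junta}. The variable $F$ is a function of the
independent $\omega_i$, each of whose three values has probability at least
$1/8$. Write $f=\sum_Sf_S$ for the orthogonal (Hoeffding) decomposition of a
function on this product space. The general hypercontractivity theorem
(Ref.~\cite{OD}, Chapter 10) applies with noise parameter
$1/3\le3^{-1/2}8^{-1/4}$, and states that
\begin{equation}
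 \sum_S9^{-|S|}\|f_S\|_2^2\le\|f\|_{4/3}^2\ .
 \label{eq:hyper}
\end{equation}
Let $L_iF=F-\E_iF=\sum_{S\ni i}F_S$, where $\E_i$ averages over $\omega_i$. Let
$F^i$ be $F$ with $\omega_i$ set to $0$. Then $F-F^i$ is nonnegative with mean
$\theta I_i^J$, and $L_iF=L_i(F-F^i)$. Hence $\|L_iF\|_1\le2I_i^J$. Since
$|L_iF|\le1$,
\[
 \|L_iF\|_2^2\le2I_i^J\ ,\qquad\|L_iF\|_{4/3}^2\le(2I_i^J)^{3/2}\ .
\]
The quantity to be bounded is $\sum_{S\not\subset J}\|F_S\|_2^2$. Define
$\kappa$ by $9^\kappa=n^{1/40}$, and split the sum at $|S|=\kappa$. For the
small sets, apply (\ref{eq:hyper}) to $L_iF$ with $i\notin J$. For these
indices $I_i^J\le4n^{-1/10}$ by (\ref{eq:IJ}). We obtain
\[
 \sum_{S\not\subset J}\|F_S\|_2^2
 \le\frac1\kappa\sum_i\|L_iF\|_2^2+9^\kappa\sum_{i\notin J}\|L_iF\|_{4/3}^2
 \le C\Big(\frac1{\log n}+n^{-1/40}\Big)\sum_iI_i^J\ .
\]
The second inequality in (\ref{eq:IJ}) completes the proof.

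\section{The cavity bound\label{app:cavity}}

We prove Theorem~\ref{thm:where}(b) by removing one observation at a time, in
the spirit of the cavity method~\cite{MPV}. Put $\alpha=2\sqrt{\rho(1-\rho)}$
and $u_\tau(w)=w\cdot z_\tau$. Independently of everything else, declare each
$\tau$ a \emph{probe} with probability $\alpha$. Let the $t_\tau$ be
independent and uniform on $[-1,1]$ for probes, and let $t_\tau=1$ otherwise.
For $\delta>0$, let $\hat w$ be the unique minimizer of
\begin{equation}
 \frac\delta2|w|^2+\sum_\tau[t_\tau-\eps_\tau u_\tau(w)]^+\ ,
 \label{eq:probe}
\end{equation}
and put
\[
 y_\tau=\eps_\tau u_\tau(\hat w)\ ,\qquad
 X=\sum_\tau(1-y_\tau)\,\mathbf 1\{y_\tau<t_\tau\}\ .
\]

We first compare $X$ with $H(\eps)$. By optimality,
$\delta\hat w=\sum_\tau q_\tau\eps_\tau z_\tau$ for some $q\in[0,1]^T$ with
$q_\tau=1$ if $y_\tau<t_\tau$ and $q_\tau=0$ if $y_\tau>t_\tau$. As
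$t_\tau\le1$,
\[
 X\le\sum_\tau q_\tau(1-y_\tau)=\sum_\tau q_\tau-\delta|\hat w|^2
 \le\sum_\tau q_\tau\ .
\]
Comparison with $w=0$ gives $|\delta\hat w|\le\sqrt{2\delta T}$. By compactness
in the first formula of (\ref{eq:H}), $X\le H(\eps)+o(1)$ as $\delta\to0$,
uniformly in $\eps$ and $t$. It is therefore enough to show that
$\E X\ge(1-\alpha)T$ for every $\delta$.

Fix $\tau$ and condition on the variables of all other observations. Let $R$ be
(\ref{eq:probe}) without its $\tau$-th term. Let $a\le b\le c$ be the values of
$u_\tau$ at the minimizers of $R+u_\tau$, $R$ and $R-u_\tau$. Suppose that
$\eps_\tau=1$.
\begin{itemize}
\item If $t_\tau>c$, the minimizer of $R-u_\tau$ also minimizes
(\ref{eq:probe}), so $y_\tau=c<t_\tau$.
\item If $b<t_\tau<c$, then $y_\tau=t_\tau$. Otherwise $\hat w$ would be a
local, hence global, minimizer either of $R$ with $u_\tau>b$ or of $R-u_\tau$
with $u_\tau<c$.
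\end{itemize}
For $\eps_\tau=-1$ the same holds with $(b,c)$ replaced by $(-b,-a)$.

Let a bar denote truncation to $[-1,1]$, and put
$s_\tau=(\bar c-\bar a)/2\in[0,1]$. By the second item, the conditional
probability that $\tau$ is a probe with $y_\tau=t_\tau$ is at least
$\alpha s_\tau/2$. Almost surely there are at most $d$ such probes. Indeed, any
$d+1$ of the forms $\eps_\tau u_\tau$ satisfy a nontrivial linear relation,
which independent uniform $t_\tau$ violate. Hence
\begin{equation}
 \frac1T\sum_\tau\E s_\tau\le\frac{2\rho}{\alpha}
 =\sqrt{\frac{\rho}{1-\rho}}\le1\ .
 \label{eq:count}
\end{equation}

Let $\psi(y)=(1-y)\,\Prob(t_\tau>y)$. Then $\psi(y)\ge\psi(\bar y)$ for all
$y$. On $[-1,1]$ we have $\psi(y)=1-y-\frac\alpha2(1-y^2)$, which is convex and
nonincreasing. By the first item, the conditional mean of the $\tau$-th term of
$X$ is at least
\[
 \tfrac12\big[\psi(c)+\psi(-a)\big]\ge
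 \tfrac12\big[\psi(\bar c)+\psi(-\bar a)\big]\ge\psi(s_\tau)\ .
\]
Jensen's inequality and (\ref{eq:count}) give
$\E X/T\ge\psi\big(\sqrt{\rho/(1-\rho)}\big)=1-\alpha$, as required.

\section{The Gaussian line\label{app:gauss}}

Consider the closed convex cone
$\mathcal K=\{q\in L^2[0,1]:\ 0\le(1-\beta)q\le\int q\}$. Identify $\R^T$ with
the step functions on $T$ equal intervals, and put
$\mathcal K_T=\mathcal K\cap\R^T$. The problem is feasible if and only if the
kernel of $q\mapsto\sum_\tau q_\tau z_\tau$ contains a nonzero point of
$\mathcal K_T$. For independent standard Gaussian returns and $d\le T$, this
kernel is a uniformly random subspace of codimension $d$. Let $\delta_T$ be the
mean squared Euclidean norm of the projection of a standard Gaussian vector on
$\mathcal K_T$. By Theorem I of Ref.~\cite{ALMT}, the probability of a nonzero
intersection tends to $1$ if $(\delta_T-d)/\sqrt T\to+\infty$, and to $0$ if
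$(\delta_T-d)/\sqrt T\to-\infty$.

Averaging over the $T$ intervals maps $\mathcal K$ into itself, so a step
function has the same projection on $\mathcal K$ as on $\mathcal K_T$. The norm
of this projection is $1$-Lipschitz and invariant under permutations of the
steps. The sorted Gaussian vector converges in mean square to the Gaussian
quantile function $\gamma$. Hence $\delta_T/T\to\int\hat q^{\,2}$, where
$\hat q$ is the projection of $\gamma$ on $\mathcal K$, and this limit is
$r^*(\beta)$.

We have $\hat q\ne0$, because $\mathbf 1_{[\beta,1]}\in\mathcal K$ has a
positive inner product with $\gamma$. Put $h=\int\hat q/(1-\beta)$. Then
$\hat q$ is also the point nearest to $\gamma$ in the subset
$\{0\le q\le h,\ \int q=(1-\beta)h\}$ of $\mathcal K$. So
$\hat q=\min([\gamma+a]^+,h)$ for some constant $a$. The relation
$\int\hat q\,(\gamma-\hat q)=0$ and Gaussian integration by parts give
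\[
 \int\hat q=(1-\beta)h\ ,\qquad
 r^*(\beta)=\int\hat q^{\,2}=\Phi(h-a)-\Phi(-a)\ ,
\]
where $\Phi$ is the normal distribution function. In the variables $q_0=h^{-2}$
and $v=-a/h$ of Ref.~\cite{CKM}, these are the two saddle point equations of
that paper, together with its finiteness condition taken as an equality.

\end{document}
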